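# Longest Wait First for Stateful Service Networks: Catalog-Free Backlog Bounds under Poisson Arrivals and a Small Load Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In agentic service networks, a request's type records the prefix, context, or tool state that it can reuse, so the catalog of types is very large. Stability alone then says little about delay. We study *longest wait first* (LWF), which maximizes the total waiting time of the requests it completes and uses no arrival statistics. We prove that on every single-hop switched network with independent Poisson arrivals, the mean backlog of LWF at rates $\lambda$ is at most $O(\varepsilon^{-5}\log(2/\varepsilon))$ times that of any policy at rates $(1+\varepsilon)\lambda$, even one that knows all future arrivals. The constant is independent of the number of types and of the scheduling constraints. For multi-stage networks with controlled memory that may run dummy requests, a frame version of LWF satisfies the same bound, plus a term proportional to one plus the mean arrivals per frame. The frame must exceed the memory rebuild time and the benchmark's transit time by a factor $\tilde O(1/\varepsilon)$. In contrast, queue-length weights with any fixed frame length can lose a factor $\Omega(m/\log m)$ on $m$ types, at any fixed load margin.

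## I. Introduction

Max-weight scheduling and drift-plus-penalty control stabilize a stochastic network without knowing its arrival rates [1], [2]. Recent work extends this theory to servers whose state depends on earlier decisions. Zhang, Tang, and Lan [3] introduce stateful foundation-model service networks (SFMSNs), in which service creates memory that changes later work and successor laws. They prove throughput and penalty guarantees for frame-based Memory-Augmented Backpressure (frame-MABP) under a realization condition. Bhambay, Vasantam, and Walton [4] prove throughput optimality in a related model.

These guarantees do not say whether the resulting delay is close to the best possible. The question matters most when memory is reusable. A controller can amortize the cost of building an object by collecting requests that need it, but in a large catalog this may take very long. The best schedule may serve some types at once, batch others over long periods, and combine both kinds in one slot. We ask whether one simple rule can compete with the best schedule on every instance, with a loss that does not grow with the catalog.

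The rule we study weights each request by its own age. In its one-slot form, it selects a feasible action maximizing

$$
\mathbb E\Big[\sum_{j\text{ completed}}\operatorname{age}(j)\Big].
$$

For broadcast, this is the longest wait first rule [5]. For an input-queued switch, it is oldest cell first [6]. We prove that on every single-hop switched network with independent Poisson arrivals, and for all $0<\varepsilon\le1$,

$$
\bar Q^{\rm LWF}(\lambda)\le C_0\,\varepsilon^{-5}\log(2/\varepsilon)\;\bar Q^{\star}\big((1+\varepsilon)\lambda\big). \tag{1}
$$

Here $\bar Q^\star$ is the infimum of mean backlog over policies that know all future arrivals, and $C_0$ is an absolute constant. By Little's law, the same comparison holds for mean delay. The load margin plays the role of speed augmentation [7]. Inequality (1) is the stateless case of Theorem 2, which allows controlled memory, routing, and memory-dependent successors.

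Earlier delay guarantees concern a fixed system in heavy traffic [8], [9], or particular families of constraints [10], [11]. Broadcast under Poisson demand has a classical theory of its own [12]. Under adversarial arrivals, LWF for broadcast is constant-competitive at speed $3.4+\varepsilon$ [14], and is not constant-competitive at any speed below $(1+\sqrt5)/2$ [13]. Hence the adversarial analogue of (1) is false. For packing constraints, constant flow-time ratios at constant speed are known for structured subclasses [15]. Constant ratios under Poisson arrivals are also known for aggregation on trees [16], where service is priced and has no capacity limit. We know of no earlier rule with a guarantee like (1) for arbitrary scheduling constraints.

The main difficulty is that the backlog is not a Poisson sample. It consists of the requests that earlier decisions left behind, which may be unusually hard to serve together. We control all subsets of past arrivals at once by the method of hypergraph containers [17], [18]. Our fingerprint construction is a Poisson version of the hard-core argument of Campos and Samotij [19, Theorem B]. Its iteration with geometrically varying fingerprints follows Morris and Saxton [20]. The new step bounds the size of each container by replaying a clairvoyant schedule simultaneously on all of its time scales. We prove everything that we use from this method.

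Our contributions are as follows.

- **Catalog-free backlog and cost guarantees.** We prove (1) for single-hop switched networks with Poisson arrivals. We extend it to stateful networks with dummy requests, with an additive term governed by rebuild and transit times, and give the corresponding penalty bound (Theorem 2 and Corollary 1).
- **A backlog–pressure inequality.** Under the same assumptions, every random subset of past arrivals has expected age pressure at least its expected size, up to an additive term controlled by the benchmark (Theorem 1). This also covers approximate solvers at a larger load margin (Corollary 2).
- **Separation from queue-length weights.** For every fixed frame length and load margin, frame-MABP can have backlog $\Omega(m)$ where LWF has $O(\log m)$ (Proposition 1).

## II. Model

This section defines the network, the two standing assumptions, and the benchmark policies.

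### A. Network and Stateful Controls

Time is slotted. There is a finite set $\mathcal I$ of queues and a finite set $\mathcal Y$ of memory states. In state $y$, the controller chooses from a finite nonempty set $\Gamma(y)$ of one-slot controls. A control $\gamma$ has finitely many *positions*, each attached to a queue. The controller fills positions with distinct requests from the corresponding queues.

An observed random outcome then gives the next memory state. For each position, it also specifies either a departure or the queue that the occupant joins. Given $(y,\gamma)$, the outcome is independent of the past, the arrival sequence, and the identities of the occupants. The expected penalty of the slot is $J(y,\gamma)\in[0,J_{\max}]$.

An SFMSN [3] has this form after its penalty is shifted by a constant. Its queues are node–commodity pairs, and it has one position for each routed or served unit. Transfer, activation, generation, and retention determine the outcome law. Fixed eviction rules such as LRU are also covered.

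A *single-hop switched network* is the case in which $|\mathcal Y|=1$ and each occupant either departs or stays in its queue. The set of schedules is arbitrary, and service may fail at random.

### B. Arrivals and Memory Rebuilding

The *type* of a request is the queue $z$ at which it arrives. We consider only types with rate $\lambda_z>0$ and write $|\lambda|=\sum_z\lambda_z$.

**Assumption 1 (Poisson arrivals).** The number of type-$z$ arrivals in a slot is Poisson with mean $\lambda_z$, independently across types and slots. Arrivals join their queues at the start of the next slot. The queues start empty.

**Assumption 2 (Probes and rebuild time).** Any position may be filled by a *probe*, a dummy request whose output is discarded. There is an integer $R\ge0$ such that, for all $y,y'\in\mathcal Y$, some rule using only probes visits $y'$ from $y$ within $R$ slots with probability at least $1/2$.

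Probes model prefetching and warm-up requests. The model of [3] does not permit them and imposes a realization condition, which we do not use. If each node holds at most $B$ objects and can generate any one of them in a slot, then $R\le B+1$ regardless of the catalog size. In a single-hop switched network, a probe is an unused position, and Assumption 2 holds with $R=0$.

### C. Policies and Benchmarks

For a policy $\pi$, let $\bar Q^\pi$ and $\bar J^\pi$ be the limits superior of the time averages of the expected total backlog and expected penalty. A *clairvoyant* policy knows the entire arrival sequence, but not future outcomes. Causal policies are a special case.

A request is *waiting* when it is in its arrival queue, and *in flight* when it is in any other queue. An *attempt* starts when a waiting request fills a position. It ends with the first slot after which the request has departed or is waiting again. The *final* attempt is the one ending in departure.

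**Definition 1 (Transit bound).** A policy has transit bound $T\in\{1,2,\dots\}$ if either of the following holds.

- (a) Every attempt lasts at most $T$ slots.
- (b) The network allows *recall*, meaning that at any slot boundary a request in flight may be returned to its arrival queue. Moreover, for each type, the limit superior of the time-average expected number in flight is at most $T-1$ times its arrival rate.

In a single-hop switched network, every policy has transit bound $1$. In a network with recall, every policy with finite mean backlog has a finite transit bound.

## III. A Separation for Queue-Length Weights

This section shows why the weights must change. With penalty weight zero on a single-hop network, frame-MABP [3] freezes the queue lengths at the start of each $H$-slot frame. It then uses a causal policy maximizing the expected sum, over requests served in the frame, of their frozen queue lengths.

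**Proposition 1 (Catalog-size separation).** Fix $H\ge1$ and $s\ge2$. For all large $m$, there is a single-hop switched network with $m+3H$ types and Poisson rates $\lambda$ with the following properties. A cyclic policy has mean backlog $O(\log m)$ at all rates up to $s\lambda$. Frame-MABP with frame length $H$ and penalty weight zero has mean backlog at least $m/2$ at rates $\lambda$.

*Proof.* There are $3H$ hot types of rate $r=24\log m$ and $m$ cold types of rate $m^{-2}$. In each slot, the server activates the object of one type and serves up to $\lceil2s(3H+1)r\rceil$ requests of that type.

The cyclic policy gives one slot to each hot type and one to the oldest cold request. Each of the resulting $3H+1$ queues has load at most $1/2$, so the mean backlog is $O(\log m)$.

For frame-MABP, call a frame *good* if every hot queue starts with at least $r/2$ requests. The arrivals of the preceding slot show that each frame after the first is bad with probability at most $3He^{-r/8}=3Hm^{-3}$.

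Suppose that, with positive probability in a good frame, the maximizer serves $j\ge1$ cold requests of frozen weight $w$ in some slot. Use that slot instead for a uniformly random hot type not yet served in the frame. Then continue to simulate the original policy, truncating service when necessary. No hot type loses total service. With probability at least $1/2$, the original policy never serves the chosen type, and the gain is at least $r^2/4$. The loss is $wj$, so optimality requires $wj\ge r^2/8$.

Fix a cold queue. At its first service in a good frame, both $w$ and $j$ are at most the number of arrivals since it was last emptied. That number is therefore at least $r/3$. The queue is emptied at most $H$ times per frame, so its long-run expected emptying rate is at most $3Hm^{-2}/r+3Hm^{-3}$ per slot. Each empty spell has mean length at most $2m^2$. The queue is thus empty for a fraction at most $6H/r+6H/m\le1/2$ of the time. Summing over the cold types proves the claim. ∎

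By Corollary 1 below, one-slot LWF has mean backlog $O(\log m)$ on this network.

## IV. Frame-Based Longest Wait First

This section defines the controller. Time is divided into frames of $H$ slots. At the start of frame $n$, a request that arrived during frame $n-a$ has *age* $a\ge1$. A *site* is a pair $u=(z,a)$. A *configuration* $x=(x_u)$ is a finitely supported vector of nonnegative integers that counts requests by site. We write $|x|=\sum_u x_u$ and compare configurations coordinatewise.

A *plan* for $(x,y)$ is an $H$-slot rule that starts in memory state $y$ and may adapt to outcomes. It uses only probes and the waiting requests in $x$, and it leaves no request in flight at the end. For a penalty weight $\nu\ge0$, define the *age pressure*

$$
\Phi_H(x,y)=\max_{\text{plans}}\ \mathbb E\Big[\sum_{j\text{ departs}}\operatorname{age}(j)-\nu\sum_{t=0}^{H-1}J(y_t,\gamma_t)\Big], \tag{2}
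$$

with ages frozen at the start of the frame. There are finitely many deterministic plans, and randomization does not increase the maximum. A plan may ignore requests, so $\Phi_H$ is nondecreasing in $x$.

**Definition 2 (Frame-LWF).** At the start of frame $n$, frame-LWF observes the waiting configuration $X_n$ and the memory state $Y_n$. It executes a plan attaining $\Phi_H(X_n,Y_n)$, with ties broken arbitrarily.

The rule needs the outcome laws, but not the arrival rates. As with ordinary max-weight, solving (2) may be computationally hard. Corollary 2 treats approximate solvers.

## V. Backlog and Cost Guarantees

This section first extracts a random plan from the benchmark. It then uses that plan to bound the backlog by the age pressure, and finishes with a linear drift argument.

Assumptions 1 and 2 hold throughout. Fix $0<\varepsilon\le1$. Fix also a clairvoyant policy $\pi$ for rates $(1+\varepsilon)\lambda$, with transit bound $T$ and $\bar Q^\pi<\infty$. Let

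$$
\eta=\frac{\varepsilon}{20},\qquad G=T-1+R\lceil\log_2(1/\eta)\rceil,\qquad H\ge\max\{1,(1+1/\eta)G\}. \tag{3}
$$

Put $H'=H-G$ and $\mu_z=(1+\varepsilon)H'\lambda_z$. Then $G\le\eta H'$, and hence

$$
H\lambda_z\le\frac{1+\eta}{1+20\eta}\,\mu_z. \tag{4}
$$

For a set $C$ of sites, let $\mu(C)=\sum_{(z,a)\in C}\mu_z$. Finally, define

$$
J'=\bar J^\pi+3\eta J_{\max},\qquad V(x)=\min_{y\in\mathcal Y}\Phi_H(x,y)+\nu HJ'.
$$

### A. Sampling and Replaying the Benchmark

Choose horizons $t_i\to\infty$ along which, for every $z$, the time-average expected number of type-$z$ requests under $\pi$ converges. Call the limit $q_z$, so that $\sum_zq_z\le\bar Q^\pi$. Let $\tau_z$ be the least of $1,2,4,\dots$ that strictly exceeds $q_z/(\eta\mu_z)$. Number the types so that $\tau_1\ge\tau_2\ge\cdots$. Then

$$
P:=\sum_z\tau_z\mu_z\le\frac{2\bar Q^\pi}{\eta}+2H|\lambda|. \tag{5}
$$

Consider the following experiment.

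1. Run $\pi$. Independently choose $\sigma$ uniformly from $\{0,\dots,t_i-\tau_1H'-1\}$.
2. Cut the $\tau_1H'$ slots starting at $\sigma$ into $\tau_1$ *segments* of $H'$ slots. For each $z$, group these into consecutive *$z$-blocks* of $\tau_z$ segments. These partitions are nested.
3. Choose one segment uniformly, independently of everything else. The *pool* of type $z$ consists of the type-$z$ requests arriving during the $z$-block that contains it.

Let $N_z$ be the size of this pool. Let $S_z$ count its members whose final attempt starts in the chosen segment and ends at most $T-1$ slots after that segment.

**Proposition 2 (Benchmark sample).** For large $i$, the following hold.

- (i) The $N_z$ are independent Poisson variables with means $\tau_z\mu_z$.
- (ii) $\mathbb E[S_z\mid N_1,\dots,N_z]\le N_z/\tau_z$.
- (iii) $\mathbb ES_z\ge(1-2\eta)\mu_z$.
- (iv) The expected penalty in the chosen segment is at most $H'(\bar J^\pi+\eta J_{\max})$.

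*Proof.* Statement (i) holds conditionally on $\sigma$ and the chosen segment.

For (ii), condition on $\sigma$, the whole run, and the $z$-block containing the chosen segment. By nesting, these determine $N_1,\dots,N_z$. The segment remains uniform among $\tau_z$ choices, and each request has at most one final attempt. This proves (ii).

Consider a time equal to $\sigma$ plus an independent offset in $\{0,\dots,\tau_1H'\}$. It lies below $t_i$ and takes each value with probability at most $1/(t_i-\tau_1H')$. The expectation of any nonnegative quantity at that time is therefore at most $1+o(1)$ times its expected average up to $t_i$. This proves (iv). It also bounds the expected type-$z$ backlog at the end of the chosen $z$-block by $q_z+o(1)$.

Every pool member either belongs to that backlog or starts its final attempt in the block. The expected number starting a final attempt in the chosen segment is thus at least $\mu_z-q_z/\tau_z-o(1)$. In case (a) of Definition 1, all of these count in $S_z$. In case (b), those that do not count are in flight at the end of the segment. Their expected number is at most

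$$
(T-1)(1+\varepsilon)\lambda_z+o(1)\le\eta\mu_z+o(1).
$$

The strict inequality $q_z/\tau_z<\eta\mu_z$ absorbs the $o(1)$ terms and gives (iii). ∎

Fix such an $i$. The next result substitutes real requests for part of the pool. We use the convention $0/0=0$.

**Proposition 3 (Replay).** Let $I$ be a random configuration, defined jointly with a vector $N$ distributed as in (i). Suppose that $I$ contains $I_z\le N_z$ requests of type $z$, all of age at least a constant $a_z\ge0$. Draw the experiment from its conditional law given $N$, conditionally independently of $I$. Then

$$
\mathbb EV(I)\ge(1-\eta)\sum_z a_z\,\mathbb E\Big[\frac{S_zI_z}{N_z}\Big].
$$

In particular, $V(x)\ge0$ for every $x$.

*Proof.* Fix a value of $I$ and a memory state $y$. We construct a randomized plan.

Sample $N$ given $I$. Given $N$, sample the benchmark's arrival sequence, its internal randomness, the chosen segment, and its history up to the start of that segment. The vector $N$ is determined by the arrivals and the choices in steps 1 and 3. Conditioning on it therefore does not change the laws of subsequent outcomes. Match the $I_z$ real requests to a uniformly random subset of the pool of type $z$.

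Use probes to move the memory to the benchmark's state at the start of the segment. By Assumption 2, this succeeds within $R\lceil\log_2(1/\eta)\rceil$ slots with probability at least $1-\eta$, whatever the target.

On success, run $\pi$ for $H'+T-1$ slots, feeding it the real outcomes. A real request performs those attempts of its partner that start in the segment. All other positions hold probes. In case (a), no real request remains in flight. In case (b), recall any that do. Fill all remaining slots with arbitrary controls on probes, and do the same on failure. By (3), this is a plan.

Given the sampled data and success, the replay has the benchmark's conditional law. It does not depend on the random matching. The expected age completed is therefore at least

$$
(1-\eta)\sum_z a_z\,\mathbb E[S_zI_z/N_z\mid I].
$$

The expected penalty is at most the conditional expected penalty of the segment, plus $GJ_{\max}$ for the other slots and $\eta HJ_{\max}$ for failure. Neither bound depends on $y$. Take the minimum over $y$ and average over $I$. By (iv), the averaged penalty bound is at most $HJ'$, which proves the inequality.

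Taking $I=0$ gives $V(0)\ge0$, and $V$ is nondecreasing. ∎

### B. Configurations of Small Pressure

For $v\ge0$, let $\mathcal D_v=\{x:V(x)\le v\}$. This family is closed under removing requests. We show that each member lies, apart from a small *fingerprint* $f$, in a *container* of small measure determined by $f$.

**Proposition 4 (Containers).** Fix $v\ge0$, a finite set $C$ of sites, $b\in(0,1]$, and $p>0$ with $b/p$ an integer. To each $f\in\mathcal D_v$ supported on $C$, one can assign a set $C_f\subseteq C$ satisfying

$$
\mu(C_f)\le\frac{v}{(1-4\eta)b}+\frac{bP}{p}, \tag{6}
$$

so that the following holds. For every $x\in\mathcal D_v$ supported on $C$, there is $f\le x$ with $|f|\le p\mu(C)/\eta$ and $x-f$ supported on $C_f$.

*Proof.* *Step 1: fingerprints.* Let $\Pi$ be a configuration on $C$ with independent Poisson coordinates, of mean $p\mu_z$ at site $(z,a)$. Let $e_u$ denote one request at site $u$. Define

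$$
\omega(f)=\Pr\{\Pi+f\in\mathcal D_v\},\qquad C_f=\{u\in C:\omega(f+e_u)\ge(1-\eta)\omega(f)\}.
$$

Given $x$, choose a maximal $f\le x$ with $\omega(f)\le(1-\eta)^{|f|}$. One exists because $f=0$ qualifies. Since $f\in\mathcal D_v$,

$$
e^{-p\mu(C)}=\Pr\{\Pi=0\}\le\omega(f)\le e^{-\eta|f|},
$$

which bounds $|f|$. If $x_u>f_u$, maximality gives

$$
\omega(f+e_u)>(1-\eta)^{|f|+1}\ge(1-\eta)\omega(f).
$$

Thus $x-f$ is supported on $C_f$. It remains to prove (6).

*Step 2: a nearly Poisson configuration of small pressure.* Let $c_z$ be the number of type-$z$ sites in $C_f$, and put $n_z=b\tau_z/p$. Call $z$ *selected* if $c_z\ge n_z$. For such a type, select its $n_z$ oldest sites in $C_f$. Their ages are at least $a_z:=c_z-n_z$.

Condition $\Pi$ on $\Pi+f\in\mathcal D_v$, and let $I$ be its restriction to the selected sites. Then $V(I)\le v$ always. At a selected site $u=(z,a)$, the Poisson identity $\mathbb E[\Pi_u g(\Pi)]=p\mu_z\mathbb E g(\Pi+e_u)$ gives

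$$
\mathbb EI_u=p\mu_z\frac{\omega(f+e_u)}{\omega(f)}\ge(1-\eta)p\mu_z. \tag{7}
$$

*Step 3: coupling from long blocks to short blocks.* Generate $I$ one selected site at a time, in increasing order of type index. Given the earlier coordinates, the law of $I_u$ is the Poisson law of mean $p\mu_z$ reweighted by a nonincreasing function. This follows because $\mathcal D_v$ is closed under removal. The conditional law is therefore stochastically dominated by that Poisson law.

Using fresh randomness at each site, generate $I_u\le D_u$, where $D_u$ is Poisson with mean $p\mu_z$ and is independent of everything generated earlier. Let $I_z$ and $D_z$ be the sums over the selected sites of type $z$. For a selected type, $D_z$ has mean $b\tau_z\mu_z$. For every type, add an independent Poisson variable to $D_z$ to obtain $N_z$ with mean $\tau_z\mu_z$.

The vector $N$ has the law in Proposition 2(i). For selected types, Poisson splitting and (7) give

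$$
\mathbb E[D_z\mid N]=bN_z,\qquad \mathbb E[D_z-I_z]\le\eta b\tau_z\mu_z. \tag{8}
$$

Draw the benchmark experiment given $N$, conditionally independently of all other variables. Let $\mathcal G_z$ be generated by the $I$, $D$, and $N$ variables of types $1,\dots,z$. By construction, $(N_{z+1},N_{z+2},\dots)$ is independent of $\mathcal G_z$. Proposition 2(ii) therefore gives

$$
\mathbb E[S_z\mid\mathcal G_z]=\mathbb E[S_z\mid N_1,\dots,N_z]\le N_z/\tau_z. \tag{9}
$$

Thus the requests missing from $I$ cannot be concentrated on the occasions when the benchmark would serve them. By (8), (9), and Proposition 2(iii), each selected type satisfies

$$
\begin{aligned}
\mathbb E\frac{S_zI_z}{N_z}
&=\mathbb E\frac{S_zD_z}{N_z}-\mathbb E\frac{S_z(D_z-I_z)}{N_z}\\
&\ge b\,\mathbb ES_z-\frac{\mathbb E[D_z-I_z]}{\tau_z}\ \ge\ (1-3\eta)b\mu_z.
\end{aligned}
$$

*Step 4: replay.* Proposition 3 now yields

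$$
v\ge\mathbb EV(I)\ge(1-4\eta)b\sum_z\mu_z(c_z-n_z)^+\ge(1-4\eta)b\Big(\mu(C_f)-\frac{bP}{p}\Big).
$$

This is (6). ∎

A single application gives fingerprints whose size depends on $\mu(C)$, which may be arbitrarily large. Iteration removes this dependence. Define

$$
\frac1{p_0}=\big\lceil100\,\eta^{-3}\log(1/\eta)\big\rceil,\qquad K_0=\frac P{p_0}+1+\frac1\eta\log\frac2{\eta^2}.
$$

**Theorem 1 (Backlog–pressure inequality).** Let $A$ be a configuration on a finite set of sites with independent Poisson coordinates, of mean $H\lambda_z$ at site $(z,a)$. Every random configuration $X\le A$, with arbitrary dependence on $A$, satisfies

$$
\mathbb E|X|\le(1-\eta)\,\mathbb EV(X)+K_0.
$$

*Proof.* Fix $v$ with $\mathcal D_v$ nonempty, and let $Z_v(w)=\max\{|x|:x\le w,\ x\in\mathcal D_v\}$. Write $A^C$ for a Poisson configuration with the stated means on a finite set $C$. Define

$$
F(M)=\sup_{C:\,\mu(C)\le M}\log\mathbb E\,e^{\eta Z_v(A^C)},\qquad M_i=2^i\Big(\frac v{1-4\eta}+\frac P{p_0}\Big).
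$$

We have $Z_v(A^C)\le|A^C|$. Using (4), $e^\eta-1\le\eta(1+\eta)$, and $\eta\le1/20$ gives

$$
F(M_0)\le\eta\,\frac{(1+\eta)^2}{1+20\eta}\,M_0\le\eta(1-8\eta)M_0. \tag{10}
$$

Now let $\mu(C)\le M_{i+1}$. Apply Proposition 4 with $b=2^{-i}$ and $p=4^{-i}p_0$. The containers have measure at most $M_i$. With $\rho=p_0/\eta$, the fingerprints have size at most $k_i=2^{1-i}\rho M_0$. Summing over the possible fingerprints,

$$
e^{\eta Z_v(A^C)}\le\sum_{f:\,|f|\le k_i}\mathbf 1\{f\le A^C\}\,e^{\eta|f|}\exp\big(\eta Z_v((A^C-f)|_{C_f})\big).
$$

Write $\ell_u=H\lambda_z$ for $u=(z,a)$. Since $(f_u+w_u)!\ge f_u!\,w_u!$, every configuration $w$ on $C$ satisfies

$$
\Pr\{A^C=f+w\}\le\Big(\prod_u\frac{\ell_u^{f_u}}{f_u!}\Big)\Pr\{A^C=w\}.
$$

By (4) and the multinomial theorem, the product sums to at most $M_{i+1}^k/k!$ over all $f$ on $C$ with $|f|=k$. Hence

$$
e^{F(M_{i+1})}\le e^{F(M_i)}\sum_{0\le k\le k_i}\frac{(e^\eta M_{i+1})^k}{k!}\le e^{F(M_i)}\Big(\frac{e^24^i}{\rho}\Big)^{k_i}.
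$$

The last step uses $M_{i+1}/k_i=4^i/\rho$ and the bound $\sum_{0\le k\le t}w^k/k!\le(ew/t)^t$ for real $0<t\le w$.

The total increase over all scales is at most

$$
\sum_{i\ge0}k_i\log\frac{e^24^i}{\rho}=4\rho M_0\log\frac{4e^2}{\rho}\le\eta^2M_0. \tag{11}
$$

To check the last inequality, note that its left side increases with $\rho$ on $(0,1]$ and that $\rho\le\rho_1:=\eta^2/(100\log(1/\eta))$. For $\eta\le1/20$, we have $\log(4e^2/\rho_1)\le6\log(1/\eta)$.

Every finite set of sites has measure at most $M_i$ for some $i$. Combining (10) and (11) therefore gives

$$
\log\mathbb E\,e^{\eta Z_v(A)}\le\eta(1-7\eta)M_0\le\eta\Big((1-2\eta)v+\frac P{p_0}\Big). \tag{12}
$$

Finally, $|X|\le Z_v(A)$ when $v=\lceil V(X)\rceil$, which is a nonnegative integer. Summing over its possible values and applying (12),

$$
\mathbb E\exp\Big(\eta\big[|X|-(1-\eta)\lceil V(X)\rceil-P/p_0\big]\Big)\le\sum_{v\ge0}e^{-\eta^2v}\le\frac2{\eta^2}.
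$$

Jensen's inequality completes the proof. ∎

### C. Guarantees for Frame-LWF

**Theorem 2 (Catalog-free drift-plus-penalty).** There is an absolute constant $C_1$ with the following property. Suppose Assumptions 1 and 2 hold, $0<\varepsilon\le1$, and $H$ satisfies (3). Let $\pi$ be any clairvoyant policy for rates $(1+\varepsilon)\lambda$ with transit bound $T$ and finite mean backlog. Put

$$
K=C_1\,\varepsilon^{-4}\log(2/\varepsilon)\,\big(\bar Q^\pi+H|\lambda|+1\big).
$$

Then frame-LWF at rates $\lambda$ satisfies

$$
\bar Q^{\rm LWF}\le\frac{20}{\varepsilon}\big(K+2\nu HJ_{\max}\big),
$$

and, if $\nu>0$,

$$
\bar J^{\rm LWF}\le\bar J^\pi+\varepsilon J_{\max}+\frac K{\nu H}.
$$

*Proof.* No request is in flight at a frame boundary, so $|X_n|$ is the entire backlog. Let $L_n$ be the total age in $X_n$. Let $W_n$ be the total frozen age of the requests departing in frame $n$, and let $h_n$ be the sum of $J$ over that frame. Each survivor gains one unit of age, and each new request has age one. Thus

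$$
L_{n+1}=L_n-W_n+|X_{n+1}|,\qquad \mathbb E|X_{n+1}|\le\mathbb E|X_n|+H|\lambda|.
$$

The configuration $X_n$ is contained in the Poisson configuration of all arrivals in the first $n$ frames. Theorem 1 and $V\ge0$ give

$$
(1+\eta)\mathbb E|X_n|\le\mathbb EV(X_n)+2K_0.
$$

By Definition 2,

$$
\mathbb E[W_n-\nu h_n]=\mathbb E\Phi_H(X_n,Y_n)\ge\mathbb EV(X_n)-\nu HJ'.
$$

Combining these relations yields

$$
\mathbb EL_{n+1}-\mathbb EL_n\le2K_0+H|\lambda|-\eta\,\mathbb E|X_n|-\nu\big(\mathbb Eh_n-HJ'\big). \tag{13}
$$

Sum (13) over frames, using $L_0=0$ and $L_n\ge0$. By (5), we may choose $C_1$ so that $K\ge2K_0+2H|\lambda|$. Dropping the backlog term gives the penalty bound.

For the backlog bound, use $h_n\ge0$ and $J'\le2J_{\max}$. The expected backlog in every slot of frame $n$ is at most $\mathbb E|X_n|+H|\lambda|$, so $\bar Q^{\rm LWF}\le(K+2\nu HJ_{\max})/\eta$. ∎

**Corollary 1 (All single-hop switched networks).** On every single-hop switched network satisfying Assumption 1, LWF with $H=1$ and $\nu=0$ satisfies (1), simultaneously for all $0<\varepsilon\le1$.

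*Proof.* Here $T=1$ and $R=0$, so $H=1$ satisfies (3) for every $\varepsilon$. Each request spends at least one slot in the backlog, so $\bar Q^\pi\ge|\lambda|$.

To remove the additive $1$, apply Theorem 2 to $d$ independent copies of the network, with an independent copy of $\pi$ on each. Running LWF separately on the copies is an instance of LWF on their union. Both backlogs and $|\lambda|$ are multiplied by $d$. Divide by $d$, let $d\to\infty$, and take the infimum over $\pi$. ∎

**Corollary 2 (Multiplicative frame approximation).** In the setting of Theorem 2, let $\nu=0$ and $0<\alpha\le1$. Suppose each frame uses a plan of value at least $\alpha\Phi_H(X_n,Y_n)$, and let $\pi$ operate at rates $(1+\varepsilon)\lambda/\alpha$. Then the mean backlog at rates $\lambda$ is at most

$$
C_\alpha\,\varepsilon^{-5}\log(2/\varepsilon)\,\big(\bar Q^\pi+H|\lambda|+1\big),
$$

where $C_\alpha$ depends only on $\alpha$.

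*Proof.* Take $\mu_z=(1+\varepsilon)H'\lambda_z/\alpha$. Propositions 2–4 are unchanged, and the last term of (5) is divided by $\alpha$. The right sides of (4) and (10) gain a factor $\alpha$.

Divide $p_0$ by an integer depending only on $\alpha$, large enough that (11) also gains a factor $\alpha$. Then so does (12). Summing over $v$ as before gives

$$
\mathbb E|X|\le\alpha(1-\eta)\mathbb EV(X)+O_\alpha(K_0).
$$

Since $\mathbb EW_n\ge\alpha\mathbb EV(X_n)$, inequality (13) follows with the larger constant. ∎

For example, consider workers with separate memories and deterministic outcomes that draw from common queues, where each request is handled by one worker. Let each worker in turn claim its best batch among the unclaimed requests. This is the locally greedy rule of [21], and each worker plans only over its own memory.

Let $\mathcal B$ be the set of claimed requests. Using probes, each worker could have completed its batch in an optimal plan, less the members of $\mathcal B$. Summing over workers gives $\operatorname{age}(\mathcal B)\ge\Phi_H-\operatorname{age}(\mathcal B)$. Corollary 2 therefore applies with $\alpha=1/2$.

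**Remark 1 (Scope in multi-stage networks).** Theorem 2 allows a frame length $H=O((T+R\log(2/\varepsilon))/\varepsilon)$. It places no separate restriction on how long the benchmark holds any type in its arrival queue. Waiting between stages, however, counts toward $T$. With recall, the theorem covers every benchmark of finite mean backlog once $H$ is large enough, but the additive term may then be large. The bound depends on the catalog only through $\bar Q^\pi$, $|\lambda|$, $T$, $R$, and the penalty range.

## VI. Conclusion

Under independent Poisson arrivals and an arbitrarily small load margin, longest wait first has mean backlog within a factor of the clairvoyant optimum that depends only on the margin, on every single-hop switched network. With probes, the guarantee extends to stateful service networks, at an additive cost set by the rebuild and transit times. Queue-length weights with a fixed frame length admit no such guarantee.

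We do not claim that the exponent of $1/\varepsilon$ is optimal. It remains open whether the dependence on the transit bound can be removed for benchmarks that form new batches between stages, and whether the result extends to correlated arrivals.
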